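# ONE-SIDED INFORMATION AND UNIFORMLY VALID INFERENCE IN SEMIPARAMETRIC MIXTURES OF EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

Consider a mixture over a one-parameter exponential family with a real structural parameter θ. At a finitely supported mixing distribution, the two one-sided informations for θ under unrestricted mixing add up to at least the information available when the number of atoms is known. In the normal mean mixture (θ the precision) and the gamma, Weibull and negative binomial mixtures (θ the shape), everything is lost in one direction and nothing in the other. In these four models, every solution of the population likelihood equations for a $k$-point fit underestimates θ unless the fit is exact. The ordinary lower Wald bound, maximized over all roots in a compact set of nondegenerate finite mixtures, is asymptotically valid uniformly over all mixing distributions. When the set grows slowly enough, the bound is also fully efficient at every finite mixture. For normal mixtures with bounded means and variance, the one-sided score test remains uniformly valid after BIC selects among a bounded number of atoms, with no condition on their weights or separation.

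*AMS subject classifications.* Primary 62G20; secondary 62G15, 62B10.

*Key words and phrases.* Semiparametric mixture, structural parameter, one-sided information, total positivity, model selection.

## 1. Introduction

A structural parameter in a mixture model is usually estimated by fitting a mixing distribution with a few atoms. The standard error is then computed as though the number of atoms had been known. In several standard models this practice looks indefensible, because the information vanishes once the mixing distribution is left unspecified. We will show that half of the practice is correct. Upper confidence bounds are impossible in these models, but the usual lower bound from a nondegenerate fit is asymptotically valid whatever the mixing distribution may be.

Let $\Theta$ and $\mathscr Y$ be open intervals, and let

$$f(x|\theta,y)=\exp\big(ys(x,\theta)+t(x,\theta)+b(\theta,y)\big),\qquad \theta\in\Theta,\ y\in\mathscr Y,\tag{1}$$

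be densities with respect to a σ-finite measure λ. Write $\mathscr G$ for the class of all distributions on $\mathscr Y$ and $\mathscr G_k$ for those with exactly $k$ atoms. The observations $X_1,\dots,X_n$ are independent with distribution $P_{\theta,G}$ and density

$$f(x|\theta,G)=\int f(x|\theta,y)\,dG(y).\tag{2}$$

Lindsay (1983) and van der Vaart (1988) studied models in which the conditional distribution of $X$ given $s$ carries information about θ. Ishwaran (1999) treated the opposite case of an invertible $s$. Under a smoothness condition, he proved that the $\sqrt n$ rate fails at a discrete $G$ whose support has an interior limit point. In the Weibull mixture he could verify his condition only for increases in θ, and he took this as a sign that the loss might be confined to that direction.

Every finite mixture is a limit of mixtures of the kind he considered. This raises two questions. How much of the parametric information survives at a finite mixture? And can it be used by a procedure which stays valid when the mixture is not finite?

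EXAMPLE (Normal mean mixture). Let $X$ be normal with precision θ and mean $y/\theta$, so that $s=x$ and $t=-\theta x^2/2$. A normal distribution with precision $\theta'<\theta$ is a normal mixture of normal distributions with precision θ. Thus the data can never show that θ is small.

They can show that θ is large. If we fit a single normal distribution, the chi-square upper bound for the variance is valid under every $G$, since variation in the means only adds noncentrality. For $k\ge2$ components there is no such elementary argument. The effective score is a ratio of exponential polynomials, and the likelihood equations can have many roots. Nevertheless, the conclusion will turn out to hold asymptotically for every $k$.

### 1.1. Further examples

The other three models of Ishwaran (1999) are nested in θ in the same way. In each, $\Theta=(0,\infty)$ and we take $\theta'<\theta$.

EXAMPLE (Weibull semiparametric mixture). Here $f(x|\theta,y)=\theta yx^{\theta-1}\exp(-yx^\theta)$ for $x,y>0$. Let $a=\theta'/\theta$ and let $S$ be positive stable with $E\exp(-uS)=\exp(-u^a)$. Then

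$$\exp(-yx^{\theta'})=E\exp(-y^{1/a}Sx^\theta),$$

so shape $\theta'$ is a mixture of shape θ [Jewell (1982)]. Fitting a discrete $G$ to this model is the method of Heckman and Singer (1984) for separating duration dependence from heterogeneity.

EXAMPLE (Gamma semiparametric mixture). Here θ is the shape and $y>0$ is the rate. If $B$ has the Beta$(\theta',\theta-\theta')$ distribution, then Gamma$(\theta',y)$ is the mixture of the Gamma$(\theta,y/B)$ distributions.

EXAMPLE (Negative binomial mixture). Let $X$ be Poisson with a Gamma$(\theta,e^{-y}-1)$ mean, where $y<0$. This has the form (1) with $s=x$, and it inherits the nesting of the gamma family.

### 1.2. Results and earlier work

Let $I$ be the effective information for θ in the $k$-point model. Let $I_+$ and $I_-$ be the informations against increases and decreases of θ when $G$ is unrestricted. Theorem 3 shows that $I_++I_-\ge I$ at every finite mixture of the form (2) having a centered, square integrable score. In the four examples $I_+=0$ and $I_-=I$. At finite mixtures, this confirms Ishwaran's suggestion in the strongest possible form.

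Sections 3 and 4 give the consequences for these examples. Theorem 5 determines the sign of the bias of a $k$-point fit. Our main statistical result, Theorem 6, shows that the lower Wald bounds from all roots in a compact set of nondegenerate finite mixtures are simultaneously valid, uniformly over $\Theta\times\mathscr G$. Within that set, the order and the root may therefore be chosen by any rule. Section 5 allows degenerate fits in the normal model, with bounded means and variance and a bounded order selected by BIC.

The direction of the bias is classical for $k=1$; see Lancaster (1985) for the Weibull model. For the normal variance, Lindsay (1989) obtained the corresponding inequality for moment fits of any order. Shaked (1980) and Lindsay and Roeder (1992) used total positivity to find the sign patterns of residuals and gradient functions in exponential family mixtures. Their arguments are the closest to those of Section 2. Directional scores in mixtures go back to Lindsay (1983).

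Donoho (1988) explained why some functionals admit only one-sided confidence bounds, and constructed such bounds from Kolmogorov neighborhoods. For the normal variance, Kim and Sen (2026) show that this construction has the minimax rate $\log\log n/\log n$ over suitable nonparametric classes. Nguyen, Le, Bariletto and Ho (2026) obtain the rate $\exp(-c\log n/\log\log n)$ when a compactly supported $G$ has an isolated atom. Wu and Yang (2020) give minimax rates for a bounded number of atoms. These results concern rates. To our knowledge, the information inequality, the sign of the likelihood bias for general $k$, and the existence of bounds that are both uniformly valid and parametrically efficient are new.

## 2. One-sided information

Fix $\eta=(\theta,H)$, where $H=\sum_{j=1}^kp_j\delta_{y_j}\in\mathscr G_k$. Write $P=P_\eta$ for the mixture and $f=f_\eta$ for its density. Put $f_y=f(\cdot|\theta,y)$ and $s=s(\cdot,\theta)$. The only assumption needed at present is that the score

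$$\rho=\rho_\eta=\frac{\partial}{\partial\theta}\log f(\cdot|\theta,H)$$

exists and belongs to $L_0^2(P)$, the space of square integrable functions with mean zero.

Let $w_j=f_{y_j}/f$, so that $0<w_j\le1/p_j$. Let $\mathscr T_\eta$ be the span of the $2k$ functions $w_j$ and $sw_j$. It is also the span of the constant $1=\sum p_jw_j$ and the scores for the weights and atoms. For $g\in L^2(P)$, write $\tilde g$ for the residual after projection on $\mathscr T_\eta$. The effective score and information in the $k$-point model are

$$\phi_\eta=\tilde\rho,\qquad I(\eta)=P\phi_\eta^2 .$$

When $G$ is unrestricted, let $\mathscr K$ be the set of all $g\in L_0^2(P)$ which are almost sure limits of sequences

$$\frac1{\tau_m}\left(\frac{f(\cdot|\theta,G_m)}{f}-1\right),\qquad G_m\in\mathscr G,\quad\tau_m\downarrow0 .\tag{3}$$

This set contains the score of every one-sided path of mixing distributions along which the mixture is differentiable in quadratic mean. In particular, it contains the centered elements of $\mathscr T_\eta$. Define

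$$I_\pm(\eta)=\inf_{g\in\mathscr K}P(\pm\rho+g)^2,\qquad I_c(\eta)=P\big(\rho-E(\rho|s)\big)^2 .\tag{4}$$

The last quantity is the conditional information of Lindsay (1983).

The idea is geometric. Once $\mathscr T_\eta$ has been projected out, any two elements of $\mathscr K$ have a nonnegative inner product. A set with this property cannot come close to both $\phi_\eta$ and $-\phi_\eta$.

To prove the property, write $f[\xi_1,\dots,\xi_i]$ for the divided difference of $y\mapsto f_y$, with derivatives used at repeated nodes. For the nodes $(\xi_1,\dots,\xi_{2k})=(y_1,y_1,\dots,y_k,y_k)$, set

$$u_i=\frac{f[\xi_1,\dots,\xi_i]}f,\qquad v_y=\frac{f[\xi_1,\dots,\xi_{2k},y]}f,\qquad q(y)=\prod_{j=1}^k(y-y_j).$$

The functions $u_1,\dots,u_{2k}$ span $\mathscr T_\eta$, and Newton's interpolation formula reads

$$\frac{f_y}f=\sum_{i=1}^{2k}u_i\prod_{l<i}(y-\xi_l)+q(y)^2v_y.\tag{5}$$

Let Σ be the Gram matrix of the $u_i$ in $L^2(P)$. Let $Dg(x_1,\dots,x_{2k+1})$ be the determinant whose rows are the values of $u_1,\dots,u_{2k},g$ at these points.

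LEMMA 1. *For any nodes $\xi_1,\dots,\xi_m\in\mathscr Y$ and points $x_1,\dots,x_m$, the determinant of $\big(f[\xi_1,\dots,\xi_i](x_l)\big)_{i,l\le m}$ has the same sign (positive, zero or negative) as*

$$V=\prod_{i<l}\big(s(x_l)-s(x_i)\big).$$

LEMMA 2. *Suppose that Σ is nonsingular, that $h\in L^2(P)$, and that $gh$ and each $gu_i$ are $P$-integrable. Then*

$$P(g\tilde h)=\frac1{(2k+1)!\det\Sigma}\int Dg\,Dh\;dP^{2k+1}.\tag{6}$$

Both lemmas are classical. The first is the Chebyshev property of exponentials, and the second is a form of Andréief's identity [see Karlin (1968)]. Short proofs are in the Appendix.

THEOREM 3. *At every finite mixture of the form* (2) *with $\rho\in L_0^2(P)$, we have $I_c\le I_\pm\le I$ and*

$$I_++I_-\ \ge\ I+I_c .\tag{7}$$

PROOF. By (5), $D(f_y/f)=q(y)^2Dv_y$, and by Lemma 1, $Dv_y$ has the sign of $V$. Integrate over $G_m$, note that $D1=0$, and pass to the limit in (3). For each $g\in\mathscr K$ we obtain, almost everywhere,

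$$V\,Dg\ge0,\qquad\text{and}\qquad Dg=0\ \text{ where }V=0 .\tag{8}$$

If Σ is nonsingular, Lemma 2 now gives

$$P(\tilde g\tilde h)\ge0\qquad\text{for all }g,h\in\mathscr K .\tag{9}$$

If Σ is singular, Lemma 1 shows that $s$ almost surely takes fewer than $2k$ values and that $\mathscr T_\eta$ contains every function of $s$. The elements of $\mathscr K$ are functions of $s$. Their residuals therefore vanish, and (9) again holds.

Let $r$ be the residual of $E(\rho|s)$. Then $\phi_\eta=(\rho-E(\rho|s))+r$, and the first term is orthogonal to all functions of $s$. Hence $I=I_c+Pr^2$ and

$$P(\pm\rho+g)^2\ge P(\pm\phi_\eta+\tilde g)^2=I_c+P(\pm r+\tilde g)^2 .$$

For $g,h\in\mathscr K$, inequality (9) yields

$$P(r+\tilde g)^2+P(-r+\tilde h)^2=Pr^2+P(r+\tilde g-\tilde h)^2+2P(\tilde g\tilde h)\ge Pr^2 .$$

This proves (7) and $I_\pm\ge I_c$. The choice $g=\mp(\rho-\phi_\eta)$ gives $I_\pm\le I$. □

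Thus, if only the conditional information is left in one direction, the whole parametric information is left in the other. This happens under the nesting property seen in the Introduction.

CONDITION C1. For $\theta'<\theta$ there is a Markov kernel $Q$ on $\mathscr Y$, with each $Q(\cdot|y)$ nonatomic, such that

$$P_{\theta',y}=\int P_{\theta,y'}\,Q(dy'|y).$$

COROLLARY 4. *In the setting of Theorem* 3, *Condition* C1 *implies that $I_+=0$ and $I_-=I$.*

PROOF. By C1, $f(\cdot|\theta-\tau,H)=f(\cdot|\theta,G_\tau)$ for some $G_\tau$. Letting $\tau\downarrow0$ shows that $-\rho\in\mathscr K$. So $I_+=0$, and Theorem 3 gives $I_-=I$. □

The restriction on the support cannot simply be dropped. Suppose that $s$ is bimeasurable and that a discrete $G$ has an interior limit point. Lemma 2 of Ishwaran (1999) states that the scores for reweighting $G$ are then dense in $L_0^2$. Both $I_+$ and $I_-$ consequently vanish whenever $\rho\in L_0^2$, and this includes the Weibull model.

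## 3. Bias and confidence bounds

Identify $\Theta\times\mathscr G_k$ with an open set $\mathscr E_k\subset\mathbb R^{2k}$ by ordering the atoms, and let $\mathscr E$ be the disjoint union of the $\mathscr E_k$. On a compact subset of $\mathscr E$ the number of atoms is bounded, and the weights and gaps between atoms are bounded away from zero.

CONDITION C2. The density (1) is smooth in $(\theta,y)$, and:

(i) For compact $\mathscr C\subset\mathscr E$ and $B\subset\Theta\times\mathscr Y$, the derivatives of $\log f_\eta(x)$ in η of orders one to three are bounded on $\mathscr C$ by a function $M(x)\ge1$ satisfying $\int M^4\sup_Bf(\cdot|\theta,y)\,d\lambda<\infty$.

(ii) $I(\eta)>0$ for each $\eta\in\mathscr E$.

(iii) For compact $\mathscr C\subset\mathscr E$, the function $\bar\phi_\eta=\max(\phi_\eta,-1)$ is bounded and Lipschitz in $\eta\in\mathscr C$, uniformly in $x$. For each compact $\Theta_0\subset\Theta$ there are $c>0$ and a compact interval $J\subset\mathscr Y$ such that

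$$P_{\theta',y}\bar\phi_\eta\le-c\qquad\text{for }\eta\in\mathscr C,\ \theta'\in\Theta_0,\ y\notin J .$$

Section 4 verifies this condition in the four examples. Under C1 and C2(ii), Σ is nonsingular, since otherwise the residual of $-\rho\in\mathscr K$ would vanish. By C2(i), $I(\eta)$ is then continuous. Moreover, $\phi_\eta$ and $w_j$ are bounded by a multiple of $M$ and Lipschitz on $\mathscr C$ with a constant that is a multiple of $M$.

Call $\eta\in\mathscr E$ a *root* for a distribution $F$ if all the scores of the $k$-point model at η are $F$-integrable with mean zero. Equivalently, $F\rho_\eta=0$ and $Fg=P_\eta g$ for all $g\in\mathscr T_\eta$. In particular, a root satisfies

$$F\phi_\eta=0,\qquad Fw_j=1\quad(j=1,\dots,k).\tag{10}$$

THEOREM 5. *Assume* C1, C2(i) *and* C2(ii), *and let $\eta=(\theta,H)\in\mathscr E$.*

(a) *If $\theta_0\le\theta$, then $P_{\theta_0,y}\phi_\eta\le0$ for every $y\in\mathscr Y$. Equality holds exactly when $\theta_0=\theta$ and $y$ is an atom of $H$.*

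(b) *Let $\theta_0\in\Theta$ and $G\in\mathscr G$. If η is a root for $F=P_{\theta_0,G}$, or merely satisfies* (10), *then either $\theta<\theta_0$ or $(\theta,H)=(\theta_0,G)$.*

PROOF. Since $-\rho\in\mathscr K$, it satisfies (8). Taking $g=h=\rho$ in (6) and using $I(\eta)>0$ shows that $D\rho$ is nonzero on a set of positive measure. Now take $g=f_y/f$ and $h=\rho$ to get

$$P_{\theta,y}\phi_\eta=\frac{q(y)^2}{(2k+1)!\det\Sigma}\int Dv_y\,D\rho\;dP^{2k+1}.$$

The integral is strictly negative by Lemma 1. This proves (a) for $\theta_0=\theta$. For $\theta_0<\theta$, integrate with respect to the nonatomic kernel in C1.

For (b), suppose that $\theta\ge\theta_0$. By (a) and $F\phi_\eta=0$, we have $\theta=\theta_0$, and $G$ is carried by the atoms of $H$. Then $g=f(\cdot|\theta,G)/f$ is a convex combination of the $w_j$. By (10), $Pg^2=Fg=1=Pg$. Hence $g=1$, and linear independence gives $G=H$. □

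Part (a) requires no relation between $H$ and the true mixing distribution. Heterogeneity which the fit misses always pushes the effective score the same way, even when it is too slight to be detected. This is what makes uniform validity possible.

Fix $0<\alpha\le1/2$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. For compact $\mathscr C\subset\mathscr E$, define

$$L_n=\sup\left\{\theta-\frac{z_\alpha}{\sqrt{nI(\eta)}}:\ \eta=(\theta,H)\in\mathscr C\text{ is a root for }\mathbb P_n\right\},$$

where $\mathbb P_n$ is the empirical distribution and $\sup\varnothing=-\infty$. This is the most favorable Wald bound over all orders and all roots in $\mathscr C$, with no adjustment for the search.

THEOREM 6. *Assume* C1 *and* C2.

(a) *For each compact $\mathscr C\subset\mathscr E$,*

$$\limsup_{n\to\infty}\ \sup_{\theta_0\in\Theta,\;G\in\mathscr G}P^n_{\theta_0,G}\{L_n>\theta_0\}\le\alpha .\tag{11}$$

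(b) *If $\eta_0=(\theta_0,G_0)\in\mathscr E_k$ is interior to $\mathscr C$, then for each $h\ge0$,*

$$P^n_{\eta_0}\{L_n>\theta_0-h/\sqrt n\}\to\Phi\big(h\sqrt{I(\eta_0)}-z_\alpha\big).\tag{12}$$

*No sequence of bounds satisfying* (11) *has a larger upper limit in* (12), *even if $\mathscr G$ is replaced by $\mathscr G_k$ in* (11).

(c) *There are compact sets $\mathscr C_n$ increasing to $\mathscr E$ for which* (11) *holds, and* (12) *holds at every finite mixture.*

The proof is in the Appendix. It does not give a growth rate for $\mathscr C_n$. When $G$ has infinite support, the theorem asserts the validity of $L_n$ but says nothing about its accuracy.

Donoho's (1988) argument shows that there is no counterpart for upper bounds in our examples. By C1, $P_{\theta_0,G_0}$ is a mixture with parameter θ for every $\theta>\theta_0$. It is therefore a total variation limit of finite mixtures with that parameter. The smallest coverage of an upper bound $U_n$ over finite mixtures is thus at most $P^n_{\theta_0,G_0}\{U_n\ge\theta\}$. Letting $\theta\to\infty$ shows that this coverage is zero if $U_n$ is finite.

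## 4. Examples of valid one-sided inference

Condition C1 was checked in the Introduction. For C2(i), take $M=C(1+|x|)^C$ in the normal and negative binomial models, and $M=C(1+x)^C(1+|\log x|)^3$ in the other two, with $C$ large.

For the remaining conditions, write

$$\phi_\eta(x)=\sum_jp_jw_j(x)\left[\frac\partial{\partial\theta}\log f(x|\theta,y_j)+c_j+c_j's(x,\theta)\right].\tag{13}$$

Since $s$ takes infinitely many values, Σ is nonsingular and the coefficients are continuous in η. The factors $p_jw_j$ are positive and sum to one. In each model we will show that

$$\phi_\eta(x)\to-\infty\quad\text{as }x\text{ leaves compact sets, uniformly for }\eta\in\mathscr C.\tag{14}$$

Compactness refers to the sample space $\mathbb R$, $(0,\infty)$ or $\{0,1,\dots\}$. Property (14) gives C2(ii). It also makes $\bar\phi_\eta$ equal to $-1$ outside a fixed compact set, which gives the first half of C2(iii). The second half follows if $P_{\theta',y}$ escapes from compact sets, uniformly in $\theta'\in\Theta_0$, as $y$ approaches the ends of $\mathscr Y$. This is true except at one end of the negative binomial family.

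EXAMPLE (Normal mean mixture). By (13), $\phi_\eta(x)=-x^2/2+O(1+|x|)$, which gives (14).

EXAMPLE (Weibull semiparametric mixture). The derivative in (13) is $1/\theta+(1-y_jx^\theta)\log x$. Thus $\phi_\eta(x)=\log x+O(1)$ as $x\to0$. As $x\to\infty$, we have $\phi_\eta(x)\le-y_1x^\theta\log x+O(x^\theta)$, where $y_1$ is the smallest atom. This gives (14).

EXAMPLE (Gamma semiparametric mixture). As $x\to\infty$, the factor $p_1w_1$ for the smallest atom tends to one exponentially fast. Hence

$$\phi_\eta(x)=\log x+\beta(\eta)x+O(1)$$

uniformly in $x>0$ and $\eta\in\mathscr C$, with β continuous. In particular $I(\eta)>0$, so Theorem 5 is available. If $\beta(\eta)\ge0$, then $P_{\theta,y}\phi_\eta\to+\infty$ as $y\to0$, contrary to part (a) of that theorem. Therefore $\max_{\mathscr C}\beta<0$, and (14) follows.

EXAMPLE (Negative binomial mixture). The derivative in (13) is

$$\sum_{0\le i<x}\frac1{\theta+i}+\log(1-e^{y_j}).$$

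Hence $\phi_\eta(x)=\log(1+x)+\beta(\eta)x+O(1)$. The preceding argument, with $y\uparrow0$, proves (14).

As $y\to-\infty$, the distribution $P_{\theta',y}$ concentrates at zero. To complete C2(iii), it suffices by continuity to show that $\phi_\eta(0)<0$. Use (6) with $g$ the indicator of $\{0\}$ and $h=\rho$. For $x_1<\dots<x_{2k+1}$, Lemma 1 shows that $Dg>0$ if $x_1=0$, and otherwise $Dg=0$. Also $D\rho\le0$ at such points. Therefore $\phi_\eta(0)\le0$. Equality would force $D\rho(0,1,\dots,2k-1,x)=0$ for every $x$. Expansion along the last column would then give $\rho\in\mathscr T_\eta$, contradicting $I(\eta)>0$.

In the first three models the results extend to regression. Put $T_ux=x-u$ for the normal model and $T_ux=e^{-u}x$ for the gamma and Weibull models. We observe independent copies of $(X,Z)$, where $T_{\gamma_0'Z}X$ has density $f(\cdot|\theta_0,Y)$ given $(Y,Z)$. In the Weibull case the hazard is $\theta_0x^{\theta_0-1}Y\exp(-\theta_0\gamma_0'Z)$, which is the uncensored Heckman–Singer model. The fitted model takes $Y\sim H$ independent of $Z$, but the true joint distribution of $(Y,Z)$ is arbitrary.

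COROLLARY 7. *In these three regression models:*

(a) *Every solution $(\gamma,\theta,H)$ of the population likelihood equations has $\theta\le\theta_0$.*

(b) *Suppose that $|Z|$ is bounded by a fixed constant, and compute $L_n$, for a fixed compact $\mathscr C$, from the residuals $T_{\hat\gamma'Z_i}X_i$. Then* (11) *holds with the supremum taken over any class of distributions on which $\hat\gamma$ is uniformly consistent for $\gamma_0$.*

No rate is required of $\hat\gamma$. The proof follows that of Theorem 6 in the Appendix.

## 5. Selecting the number of atoms

Theorem 6 sets aside fits with very small weights or nearly coincident atoms. Finite mixtures are most irregular in that region [Chen (1995), Heinrich and Kahn (2018)]. It is also the region where selection of the order is unreliable, which ordinarily destroys uniform validity [Leeb and Pötscher (2005)]. For the normal mean mixture we can cover it with an explicit and familiar procedure.

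By rescaling, take the null hypothesis to be $\theta\le1$, that is, a variance of at least one. Fix an integer $K$, constants $0<A<A'$ and $\sigma_1\ge1$, and penalties $a_n\to\infty$ with $a_n=o(n)$. Let $\hat H_k$ maximize

$$\ell_n(H)=\sum_{i=1}^n\log f(X_i|1,H)$$

over all $H$ with at most $k$ atoms in $J=[-A',A']$. Let $\hat k$ maximize $\ell_n(\hat H_k)-ka_n$ over $k\le K$. The choice $a_n=\log n$ is BIC. With $\hat\eta=(1,\hat H_{\hat k})$, the usual score statistic is

$$S_n=\frac1{\sqrt{nI(\hat\eta)}}\sum_{i=1}^n\phi_{\hat\eta}(X_i).$$

THEOREM 8. *Let $X=Y+\sigma W$, where $W$ is standard normal and independent of $Y$.*

(a) *With the supremum taken over $1\le\sigma\le\sigma_1$ and all distributions of $Y$ on $[-A,A]$,*

$$\limsup_{n\to\infty}\ \sup\ \Pr\{S_n>z_\alpha\}\le\alpha .$$

(b) *Suppose that $Y\sim G_0$, where $G_0$ has $k\le K$ atoms in $[-A,A]$, and that $\sigma^{-2}=1+h/\sqrt n$ with $h\ge0$. Then*

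$$\Pr\{S_n>z_\alpha\}\to\Phi\big(h\sqrt{I(1,G_0)}-z_\alpha\big),$$

*which is the optimal limiting power when $k$ is known.*

The new difficulty is that, when atoms merge, the direction of the fitted score need not have a nonrandom limit. We will show that its limit is determined by the fitted moments, and that these are asymptotically independent of the noise entering the statistic. We do not prove a version of Theorem 8 for the other three models, in which likelihood ratios between components need not be square integrable.

## APPENDIX

PROOF OF LEMMA 1. If $V=0$, two columns are proportional. Otherwise, let $e_i(u)$ be the divided difference of $y\mapsto e^{yu}$ at $\xi_1,\dots,\xi_i$. The functions $e_1,\dots,e_m$ are a basis for the exponential polynomials with these exponents and multiplicities. By Rolle's theorem, a nonzero member of this space has at most $m-1$ real zeros. Hence $\det(e_i(s(x_l)))$ is nonzero for every $\xi\in\mathbb R^m$. It is continuous in ξ, and at $\xi=0$ it is a positive multiple of $V$. So it always has the sign of $V$.

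By Leibniz's rule, $e^{-t(x,\theta)}f[\xi_1,\dots,\xi_i](x)$ equals $e^{b(\theta,\xi_i)}e_i(s(x))$ plus a combination of the earlier $e_l(s(x))$. This triangular change preserves the sign. □

PROOF OF LEMMA 2. Expand both determinants over permutations and integrate term by term. With $u=(u_1,\dots,u_{2k})'$, this gives

$$\frac1{(2k+1)!}\int Dg\,Dh\;dP^{2k+1}=\det\begin{pmatrix}\Sigma&P(uh)\\P(gu')&P(gh)\end{pmatrix}.$$

The right side equals $\det\Sigma\,[P(gh)-P(gu')\Sigma^{-1}P(uh)]=\det\Sigma\;P(g\tilde h)$. □

The remaining proofs use a standard fact. Let the $n$th sample be drawn from $F_n$, and write $\mathbb G_n=\sqrt n(\mathbb P_n-F_n)$.

(E) *Let $g_\omega$ be indexed by a compact Euclidean set. Suppose that $|g_\omega|\le M$, $|g_\omega-g_{\omega'}|\le M|\omega-\omega'|$ and $\sup_nF_nM^4<\infty$. Then $\sup_\omega|\mathbb G_ng_\omega|=O_p(1)$, and*

$$\sup_{|\omega-\omega'|\le\delta_n}|\mathbb G_n(g_\omega-g_{\omega'})|=o_p(1)\qquad\text{whenever }\delta_n\to0.$$

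*If the covariances converge, the process converges weakly to a continuous Gaussian process.*

This follows from the bracketing bounds in van der Vaart [(1998), Example 19.7 and Corollary 19.35] and Lyapunov's theorem.

PROOF OF THEOREM 6. Suppose that (11) fails. Along a subsequence there are then $(\theta_n,G_n)$ for which $\Pr\{L_n>\theta_n\}$ converges to a limit greater than α.

Choose $\theta_-\in\Theta$ below all values of θ in $\mathscr C$. For large $n$, $L_n>\theta_-$ whenever a root exists. If $\theta_n<\theta_-$, Condition C1 lets us replace $\theta_n$ by $\theta_-$ without changing the distribution of the data or the event. Also, $\theta_n$ cannot exceed the largest θ in $\mathscr C$. We may therefore assume that the $\theta_n$ lie in a compact interval $\Theta_0$ and converge to some $\theta^*$.

Take $c$ and $J$ from C2(iii). Attach to $X_i$ its mixing variable $Y_i$, let $F_n$ be the distribution of the pair, and put

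$$g_\eta(x,y)=\phi_\eta(x)1\{y\in J\}+\bar\phi_\eta(x)1\{y\notin J\}.$$

Fact (E) applies to $g_\eta$ and to $w_j(x)1\{y\in J\}$, whatever the tails of $G_n$. Let $m_\eta(\theta',y)=P_{\theta',y}\phi_\eta$. By C2(i), this function and its derivative $\dot m_\eta$ in $\theta'$ are continuous in $(\eta,\theta',y)$. We have

$$F_ng_\eta\le\int_Jm_\eta(\theta_n,y)\,dG_n(y)-cG_n(J^c).\tag{15}$$

When $\theta\ge\theta_n$, the integrand is nonpositive by Theorem 5. Since $g_\eta\ge\phi_\eta$, every root for the empirical distribution satisfies

$$\mathbb G_ng_\eta\ge-\sqrt n\,F_ng_\eta .\tag{16}$$

We first locate the roots with $\theta\ge\theta_n$. Let $C$ bound the $w_j$ on $\mathscr C$. Let $A_n$ be the nonrandom set of $\eta\in\mathscr C$ for which

$$\theta\ge\theta_n,\qquad F_ng_\eta\ge-n^{-1/4},\qquad\max_j\big|F_n(w_j1_J)-1\big|\le CG_n(J^c)+n^{-1/4}.$$

By (10), (16) and (E), all these roots belong to $A_n$ with probability tending to one. In particular, $A_n$ is eventually nonempty.

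Choose $\eta_n\in A_n$ and pass to a subsequence with $\eta_n\to\eta^*\in\mathscr C$. At $\eta=\eta_n$, both terms on the right of (15) must tend to zero. Thus $G_n(J^c)\to0$ and the $G_n$ are tight. For any weak limit $G^*$, the point $\eta^*$ satisfies (10) with $F=P_{\theta^*,G^*}$, and its first coordinate is at least $\theta^*$. Theorem 5(b) gives $(\theta^*,G^*)=\eta^*$. So $(\theta_n,G_n)\to\eta^*$ along our subsequence. The same reasoning applies to a limit point of any other selection from the $A_n$. Therefore $A_n$ shrinks to $\eta^*$.

For $\eta\in A_n$, use $m_\eta(\theta,y)\le0$ and the mean value theorem in (15). Uniformly over $A_n$,

$$F_ng_\eta\le\int_J\big[m_\eta(\theta_n,y)-m_\eta(\theta,y)\big]\,dG_n(y)=-(\theta-\theta_n)\big(I(\eta^*)+o(1)\big),\tag{17}$$

because $\int\dot m_{\eta^*}(\theta^*,y)\,dG^*(y)=P_{\eta^*}(\phi_{\eta^*}\rho_{\eta^*})=I(\eta^*)$.

If $L_n>\theta_n$, some root has $\sqrt n(\theta-\theta_n)>z_\alpha I(\eta)^{-1/2}\ge0$. Outside an event of vanishing probability, (16), (17) and (E) then give

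$$\mathbb G_ng_{\eta^*}\ge z_\alpha\sqrt{I(\eta^*)}-o_p(1).$$

The left side converges in distribution to $N(0,I(\eta^*))$. The limiting probability is therefore at most α. This contradiction proves (a).

For (b), the $k$-point model has dominated third derivatives and a nonsingular information matrix at $\eta_0$. Under these conditions there is, with probability tending to one, a consistent root for which $\sqrt n(\hat\theta-\theta_0)$ is asymptotically $N(0,1/I(\eta_0))$ [van der Vaart (1998), Theorems 5.41 and 5.42]. As $L_n$ is at least the Wald bound from this root, the lower limit in (12) is at least the stated value.

For the reverse inequality, take the line through $\eta_0$ in $\mathscr E_k$ with first coordinate $\theta_0-\tau$ and score $-\phi_{\eta_0}$. Put $\tau=h/\sqrt n$. Under $\eta_0$, the log-likelihood ratio of this point to $\eta_0$ is asymptotically $N(-h^2I(\eta_0)/2,\,h^2I(\eta_0))$. For any bound $L_n'$ valid over $\mathscr G_k$, the event $\{L_n'>\theta_0-h/\sqrt n\}$ is a test of this point with asymptotic level α. The Neyman–Pearson lemma bounds its limiting power at $\eta_0$ by the right side of (12).

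For (c), take increasing compact sets $\mathscr C^{(j)}$ whose interiors cover $\mathscr E$. By (a), there are increasing $n_j$ such that the supremum in (11) for $\mathscr C^{(j)}$ is at most $\alpha+1/j$ when $n\ge n_j$. Use $\mathscr C_n=\mathscr C^{(j)}$ for $n_j\le n<n_{j+1}$. Then (11) holds, and the proof of (b) applies at every $\eta_0$. □

PROOF OF COROLLARY 7. If $R$ has density $f(\cdot|\theta_0,y)$, then $T_uR$ has density $f(\cdot|\theta_0,y_u)$. Here $y_u$ is $y-\theta_0u$, $ye^u$ or $ye^{\theta_0u}$ in the normal, gamma and Weibull models, respectively. For every γ, the distribution of $T_{\gamma'Z}X$ is therefore a mixture with parameter $\theta_0$. The Jacobian does not involve $(\theta,H)$, so the likelihood equations make $(\theta,H)$ a root for this distribution. Theorem 5(b) proves (a).

For (b), choose $\delta_n\to0$ such that $|\hat\gamma-\gamma_0|\le\delta_n$ with probability tending to one. Put $R=T_{\gamma_0'Z}X$. In the preceding proof, replace $g_\eta$ and $w_j1_J$ by

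$$g_\eta(T_{d'Z}R,Y)\qquad\text{and}\qquad w_j(T_{d'Z}R)1\{Y\in J\},$$

and let $A_n$ consist of pairs $(\eta,d)$ with $|d|\le\delta_n$. Fact (E) still applies. For $Y\in J$, the derivatives in $d$ have envelopes of the form given in Section 4. For $Y\notin J$, the function $\bar\phi_\eta$ is locally Lipschitz in $x$ and constant outside a compact set.

Enlarge $J$ so that, for $y\notin J$ and $|u|\le1$, the point $y_u$ lies outside the original interval. Then (15) and (17) hold with $m_\eta$ evaluated at $Y_{d'Z}$ and the expectation taken over $(Y,Z)$. Since $Y_{d'Z}-Y\to0$ uniformly on $\{Y\in J\}$, all the limits are unchanged. □

PROOF OF THEOREM 8. Now $f_y$ is the $N(y,1)$ density, and $f_H$ and $P_H$ refer to $\theta=1$. The positive constants $c$ and $C$ do not depend on $n$.

For $k\le K$, define $u_i$ and $v_y$ as in Section 2 for all $y_1,\dots,y_k,y\in J$ and all weights, allowing atoms to coincide and weights to vanish. Let $r_y$ be the residual of $v_y$ after projection on the $u_i$. The proofs of Lemmas 1 and 2 cover this case, and by compactness Σ is uniformly nonsingular. A divided difference is an average of derivatives, up to a factorial. Hence these functions and their derivatives in the nodes and weights are bounded by $Ce^{C|x|}$. Fact (E) therefore applies to all the families used below.

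For (a), it suffices to show that each sequence of null distributions has a subsequence with limiting rejection probability at most α. We pass to subsequences without further comment.

*Step 1: the drift.* By Lemmas 1 and 2, $P_H(r_yr_{y'})>0$. Compactness gives

$$c\le P_H(r_yr_{y'})\le C\qquad\text{for }y,y'\in J .\tag{18}$$

Suppose $H\in\mathscr G_k$. By (5), the residual of $f_y/f_H$ is $q(y)^2r_y$. Its second derivative in $y$ at $y_j$ is $2q'(y_j)^2r_{y_j}$. Modulo $\mathscr T_\eta$, the score ρ equals $-\frac12\sum p_j\partial_y^2f_{y_j}/f_H$. Consequently,

$$\chi_H:=\frac{\phi_{(1,H)}}{\sqrt{I(1,H)}}=-\frac{\int r_y\,d\nu_H(y)}{\big\|\int r_y\,d\nu_H(y)\big\|_{L^2(P_H)}},\qquad d\nu_H=\frac{q'^2\,dH}{\int q'^2\,dH}.\tag{19}$$

Treat the weights of $\nu_H$ as additional free parameters. By (18), the $\chi_H$ then belong to a family covered by (E).

Write the true distribution as $P_{G_n}$. Here $G_n$ is the distribution of $Y+\sqrt{\delta_n}W'$, with $\delta_n=\sigma_n^2-1$ and $W'$ an independent standard normal variable. By (18) and (19), $\int\chi_Hf_y\,dx\le-cq(y)^2$ for $y\in J$. For other $y$ the integral is nonpositive by Theorem 5. Hence

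$$\sqrt n\,\mathbb P_n\chi_H\le\mathbb G_n\chi_H-c\sqrt n\int_Jq^2\,dG_n .\tag{20}$$

The polynomial $w\mapsto\delta_n^{-k/2}q(y+\sqrt{\delta_n}w)$ is monic when $\delta_n>0$. Restricting $W'$ to a small fixed interval therefore gives $\int_Jq^2dG_n\ge c\delta_n^k$. If $\delta_n\ge n^{-1/(4K)}$, then $S_n\to-\infty$ in probability. Otherwise, fix $A<A''<A'$. The mass of $G_n$ outside $[-A'',A'']$ is $o(1/n)$. Removing it changes the distribution of the sample by $o(1)$ in total variation. We may thus assume that $G_n$ is carried by $[-A'',A'']$.

*Step 2: orders that are too small.* Let $d_{n,k}$ be the minimum of $\int q^2dG_n$ over monic polynomials of degree $k$, with $d_{n,0}=1$. Assume that $\sqrt n\,d_{n,k}$ converges in $[0,\infty]$ for each $k\le K$. If the limit is infinite, (20) gives $\Pr\{\hat k=k,\ S_n>z_\alpha\}\to0$. We may therefore suppose that there is a smallest $m\le K$ with a finite limit. Then

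$$\sqrt n\,d_{n,m-1}\to\infty,\qquad\sqrt n\,d_{n,m}=O(1),\tag{21}$$

and orders below $m$ contribute nothing.

Let $q_n$ be the monic orthogonal polynomial of degree $m$ for $G_n$. Let $H_n\in\mathscr G_m$ be the Gauss quadrature on its zeros. These lie in $[-A'',A'']$, and $H_n$ has the same moments as $G_n$ through order $2m-1$. Integrate (5), with $H=H_n$, against $G_n-H_n$ to get

$$\left|\frac{f_{G_n}}{f_{H_n}}-1\right|=\left|\int q_n(y)^2v_y\,dG_n(y)\right|\le Cn^{-1/2}e^{C|x|}.\tag{22}$$

The likelihood ratio of $P^n_{G_n}$ to $P^n_{H_n}$ thus has a bounded second moment. So the first sequence is contiguous to the second.

*Step 3: orders that are too large.* We adapt an inequality of Gassiat (2002). Given $H$ with at most $K$ atoms in $J$, list the atoms of $H$ and $H_n$ as $\xi_1,\dots,\xi_{2K}$, with repetitions if needed. For each smooth function $p$, Newton's formula gives

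$$\int p\,d(H-H_n)=\sum_{i=1}^{2K}\beta_i\,p[\xi_1,\dots,\xi_i],\qquad\beta_i=\int\prod_{l<i}(y-\xi_l)\,d(H-H_n).\tag{23}$$

For $H\ne H_n$, it follows that $f_H/f_{H_n}-1=|\beta|g$, where $g$ is a combination of the functions $f[\xi_1,\dots,\xi_i]/f_{H_n}$ with a unit coefficient vector. By Lemma 1 and compactness, $P_{H_n}|g|\ge c$. As $P_{H_n}g=0$, its negative part satisfies $P_{H_n}g_-^2\ge c^2/4$.

Apply $\log(1+u)\le u-u_-^2/2$, and use (E) for $g$ and $g_-^2$. Under $P_{H_n}$, uniformly in $H$,

$$\ell_n(H)-\ell_n(H_n)\le\sqrt n|\beta|\,O_p(1)-n|\beta|^2\big(c^2/8-o_p(1)\big).$$

By contiguity this also holds under $P_{G_n}$. The supremum of the right side is $O_p(1)$, while $\ell_n(\hat H_m)\ge\ell_n(H_n)$. Hence $\Pr\{\hat k>m\}\to0$. Also, $|\beta|=O_p(n^{-1/2})$ at $\hat H:=\hat H_m$. By (20), it remains only to prove that $\mathbb G_n\chi_{\hat H}$ is asymptotically standard normal.

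*Step 4: the fitted atoms.* Let $\|p\|$ be the norm of the coefficient vector of a polynomial. By (23), uniformly over polynomials of any fixed degree,

$$\left|\int p\,d(\hat H-H_n)\right|\le\|p\|\,O_p(n^{-1/2}).\tag{24}$$

If $\hat H$ had fewer than $m$ atoms, we could take $p$ to be the square of a monic polynomial of degree $m-1$ which has its zeros in $J$ and vanishes on those atoms. This would give $d_{n,m-1}\le O_p(n^{-1/2})$. By (21), $\hat H$ therefore has exactly $m$ atoms with probability tending to one.

Let $\hat q$ be the polynomial $q$ for $\hat H$, and put $e=\hat q-q_n$. Expand $e$ in the monic orthogonal polynomials of $G_n$ of degree less than $m$. These have bounded coefficients. Their squared norms are at least $cd_{n,m-1}$, since $d_{n,j+1}\le A''^2d_{n,j}$. Also, $e=\hat q$ on the support of $H_n$. Hence

$$cd_{n,m-1}\|e\|^2\le\int e^2dG_n=\int\hat q^2dH_n=\int e\hat q\,d(H_n-\hat H)\le\|e\|\,O_p(n^{-1/2}).$$

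In view of (21),

$$\|e\|=o_p(1),\qquad\int\hat q^2dH_n=o_p(n^{-1/2}).\tag{25}$$

Assume that the ordered atoms of $H_n$ converge to $y_1^*\le\dots\le y_m^*$ and that $H_n\to H^*$. By (24) and (25), the atoms of $\hat H$, and $\hat H$ itself, have the same limits in probability. In particular, with probability tending to one the atoms are interior to $J$, and $\hat H$ solves the likelihood equations for the weights and atoms. A star will denote a function computed from $(y_1^*,\dots,y_m^*,H^*)$, and a hat one computed from $\hat H$.

*Step 5: the fitted moments.* Put $\hat\mu_j=\sqrt n\int y^jd(\hat H-H_n)$ for $1\le j\le2m-1$. By (24), $\hat\mu=O_p(1)$. Collect powers of $y$ in (5) to write

$$f_y/f_H=\sum_{j=0}^{2m-1}y^j\psi_j+q(y)^2v_y .$$

The components of $\psi=(\psi_1,\dots,\psi_{2m-1})'$ are linearly independent combinations of $u_2,\dots,u_{2m}$, and so have $P_H$-mean zero. Take $H=\hat H$, integrate against $\hat H-H_n$, and use (25). This gives

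$$\sqrt n(P_{\hat H}-P_{H_n})\hat\psi=\Lambda\hat\mu+o_p(1),$$

where Λ is the nonsingular covariance matrix of $\psi^*$ under $P_{H^*}$. The likelihood equations say that $(\mathbb P_n-P_{\hat H})\hat\psi=0$. With (E) and (22), they yield

$$\Lambda\hat\mu=\mathbb G_n\psi^*+\sqrt n(P_{G_n}-P_{H_n})\psi^*+o_p(1).$$

The middle term is nonrandom and bounded, so we may assume that it converges. The functions $r_y^*$ are orthogonal to $\psi^*$ and to constants. Therefore $(\hat\mu,\mathbb G_nr_\cdot^*)$ converges weakly to an independent pair $(\mu,R)$. Here μ is a nonsingular normal vector, and $R$ is a continuous centered Gaussian process on $J$ with covariance $P_{H^*}(r_y^*r_{y'}^*)$.

*Step 6: the direction of the score.* The equations $\int y^i\hat q\,d\hat H=0$ for $i<m$ form a nonsingular linear system. They express the coefficients of $\hat q$ as rational functions of the first $2m-1$ moments of $\hat H$. The equations for $i\ge m$ then determine the higher moments. By (19), for each $j$,

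$$\int y^j\,d\nu_{\hat H}=\frac{N_{nj}(\hat\mu)}{B_{nj}(\hat\mu)},$$

where $N_{nj}$ and $B_{nj}$ are nonrandom polynomials with degrees bounded in $n$, and $B_{nj}(\hat\mu)\ne0$.

Scale each pair so that its joint coefficient vector has length one. Along a diagonal subsequence, the pairs converge to limits $(N_j,B_j)\ne(0,0)$. Since $\nu_{\hat H}$ is carried by $J$, we have $|N_j(\mu)|\le A'^j|B_j(\mu)|$ almost surely. The vector μ has a density, so $B_j$ is not the zero polynomial, and $B_j(\mu)\ne0$ almost surely.

By the continuous mapping theorem, $(\nu_{\hat H},\mathbb G_nr_\cdot^*)$ converges weakly to $(\nu,R)$, where ν has moments $N_j(\mu)/B_j(\mu)$. Thus ν is a function of μ and is independent of $R$. By (19) and (E), $\mathbb G_n\chi_{\hat H}$ converges in distribution to

$$-\int R_y\,d\nu(y)\Big/\left(\iint P_{H^*}(r_y^*r_{y'}^*)\,d\nu(y)\,d\nu(y')\right)^{1/2}.$$

Given ν, this variable is standard normal. This proves (a).

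For (b), first take $h=0$. Then $m=k$ and $H_n=G_0$, so Step 3 gives $\Pr\{\hat k>k\}\to0$. Mixtures with fewer than $k$ atoms in $J$ are at a positive Kullback–Leibler distance from $P_{G_0}$. The uniform law of large numbers and $a_n=o(n)$ give $\Pr\{\hat k<k\}\to0$.

By (18) and (25), $\sqrt nP_{G_0}\chi_{\hat H}=o_p(1)$. Since $\hat H\to G_0$ within $\mathscr G_k$, we obtain $S_n=\mathbb G_n\chi_{G_0}+o_p(1)$. Changing the precision with the means held fixed has score ρ plus an element of $\mathscr T_\eta$. Le Cam's third lemma therefore gives the limit $N(h\sqrt{I(1,G_0)},1)$ under the alternatives. The Neyman–Pearson argument in the proof of Theorem 6(b) shows that the resulting power is optimal. □

## REFERENCES

CHEN, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23** 221–233.

DONOHO, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

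GASSIAT, E. (2002). Likelihood ratio inequalities with applications to various mixtures. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 897–906.

HECKMAN, J. and SINGER, B. (1984). A method for minimizing the impact of distributional assumptions in econometric models for duration data. *Econometrica* **52** 271–320.

HEINRICH, P. and KAHN, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

ISHWARAN, H. (1999). Information in semiparametric mixtures of exponential families. *Ann. Statist.* **27** 159–177.

JEWELL, N. P. (1982). Mixtures of exponential distributions. *Ann. Statist.* **10** 479–484.

KARLIN, S. (1968). *Total Positivity* **1**. Stanford Univ. Press.

KIM, T. and SEN, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

LANCASTER, T. (1985). Generalised residuals and heterogeneous duration models: with applications to the Weibull model. *J. Econometrics* **28** 155–169.

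LEEB, H. and PÖTSCHER, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* **21** 21–59.

LINDSAY, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Ann. Statist.* **11** 486–497.

LINDSAY, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17** 722–740.

LINDSAY, B. G. and ROEDER, K. (1992). Residual diagnostics for mixture models. *J. Amer. Statist. Assoc.* **87** 785–794.

NGUYEN, T., LE, D., BARILETTO, N. and HO, N. (2026). Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478.

SHAKED, M. (1980). On mixtures from exponential families. *J. Roy. Statist. Soc. Ser. B* **42** 192–198.

VAN DER VAART, A. W. (1988). Estimating a real parameter in a class of semiparametric models. *Ann. Statist.* **16** 1450–1474.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

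WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.
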